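\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ins}{insert}
\DeclareMathOperator{\cand}{candidate}
\DeclareMathOperator{\sumop}{sum}
\DeclareMathOperator{\search}{search}

\title{Efficient Lempel-Ziv Prediction with Three Counters and Two Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kosoy's Lempel-Ziv Plurality predictor (LZP) errs at most $z(\log_2n+1)$ times
on a string with $n$ symbols and $z$ LZ77 phrases. Avnery showed that LZP and
its majority variant LZM can be updated in $O(\log z+\log\log n)$ worst-case
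time within $O(z\log z\log n)$ words, and in $O(\sigma(1+\log z/\log\log n))$
time over a known alphabet of size $\sigma$. We give a shorter and more
elementary proof of these results. An update applies one function to three
counters and inserts one symbol into a string. For arbitrary alphabets, two
balanced trees evaluate that function, with no succinct dynamic sequence, and we
bound their size directly. For a known alphabet we use the same partial-sums
theorem as Avnery, and reduce the space from $O(\sigma z\log z\log n)$ to
$O(\sigma+z\log z\log n)$ words.
\end{abstract}

\noindent\textbf{Keywords:} sequence prediction, LZ77, run-length
Burrows-Wheeler transform, worst-case data structures

\section{Introduction}

An online predictor must guess each symbol of a string before it is revealed.
When the string consists mostly of copies of its own past, one hopes to guess
well while spending little time and memory. The LZP predictor of \citet{kosoy}
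lets the earlier occurrences of the current LZ77 phrase vote on the next symbol,
and makes $O(z\log n)$ mistakes. \citet{avnery} made it fast by counting the
votes in a run-length encoded Burrows-Wheeler transform (RLBWT). His proof
imports three substantial theorems (Table~\ref{tab:tools}). We prove all of his
main bounds (Corollary~\ref{cor:main}) without invoking the first two. The third
is needed only for the fixed-alphabet bound.

Our first simplification concerns the predictor. Its state is a string and three
counters, and a single identity (Lemma~\ref{lem:step}) updates each counter. This
replaces the separate treatments of backward search, of the sentinel, and of the
change that a new row causes in an interval.

Our second concerns the data structure. We keep the runs of the string in two
trees, one sorted by position and one by symbol. A search in the second tree has
to compare positions of runs, which in general is the order-maintenance problem.
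Here, however, all the comparisons of a search involve one fixed run, and this
special case has a short worst-case solution (Lemma~\ref{lem:list}). For a fixed
alphabet we store one bit string per symbol, so that the parity of a run tells us
its content.

Our third concerns the number of runs. We count them directly from the phrases of
the input (Lemma~\ref{lem:runs}), with no passage through the reversed string or
through substring complexity.

\begin{table}[ht]
\centering\small
\caption{What the two proofs use, besides standard balanced trees and word operations.}
\label{tab:tools}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{avnery} & This paper\\
\midrule
Rank over a growing alphabet & cites \citet{nn} & proved: Lemmas~\ref{lem:list} and~\ref{lem:trees}\\
Number of runs & cites \citet{kk} & proved: Lemma~\ref{lem:runs}\\
Fast partial sums (fixed alphabet) & cites \citet{bille} & cites the same theorem\\
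\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The halving argument for the mistake bound is due to \citet{kosoy}. From
\citet{avnery} we take the plan of reading votes off an RLBWT stored without its
sentinel, the LZM rule, and the use of the cancellation of \citet{bm} inside a
tree. Lemma~\ref{lem:step} is a form of the backward search of \citet{fm}, which
\citet{pp} use to build the RLBWT online. That earlier transforms are essentially
subsequences of the final one is also observed by \citet{bgkk}.

\citet{ohno} already replace rank queries on run heads by comparisons of labels,
maintained with amortized bounds. Worst-case order maintenance goes back to
\citet{ds}. Our Lemma~\ref{lem:list} is a stripped-down version of the scheme of
\citet{kop}, which gradually rewrites path labels in a weight-balanced B-tree
\citep{av}; \citet{firsov} gives a verified variant. Those schemes keep the labels
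sorted, so splitting a node also relabels its children, and work on adjacent
levels has to be coordinated. Our labels are not sorted, and each split rewrites
a single digit. One run-length encoded bit string per symbol is used in the
static index of \citet{mnsv}.

Lemma~\ref{lem:runs} is a result of \citet{kk}, and we follow their charging
argument. Our version counts occurrences in the text instead of leaves in a trie,
and uses a one-line identity in place of the periodicity lemma.

\section{Setting}
\label{sec:setting}

This section fixes the model, the prediction rules and the string that the
predictors store. Its proofs are in Appendix~\ref{app:setting}.

\subsection{Notation and Model of Computation}

The input is $x=x[0]\cdots x[n-1]\in\Sigma^n$. We write
$x[i:j]=x[i]\cdots x[j-1]$ and $x[:j]=x[0:j]$, and $\varepsilon$ for the empty
string. A \emph{run} is a maximal substring that repeats one symbol. In round
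$t$, a predictor has seen $x[:t]$; it outputs a guess, receives $x[t]$ and updates
its state. A wrong guess is a \emph{mistake}.

The model is that of \citet{avnery}: a deterministic word RAM with multiplication
and word size $w=\Theta(\log n)$, where a word holds a symbol, a count or a
pointer. The highest set bit of a word can then be found in $O(1)$ time
\citep{fw}. Times are worst-case, space includes scratch memory, and logarithms
inside $O(\cdot)$ are at least $1$. A \emph{fixed} alphabet is
$\{0,\dots,\sigma-1\}$ with $\sigma$ given. In a \emph{dynamic} alphabet any word
may arrive, and $\sigma$ counts the distinct symbols seen.

\subsection{Lempel-Ziv Phrases and Votes}

The LZ77 factorization cuts $x$ from left to right into $z$ \emph{phrases}. Each is
the longest nonempty prefix of the remaining text that also has an occurrence
starting further left, or a single symbol if there is no such prefix. Truncating
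$x$ merely truncates these matches, so the factorization of $x[:t]$ is that of $x$
cut off at $t$. Let $P_t$ be its last phrase, with $P_0=\varepsilon$.

\begin{definition}[Prediction rules]
The number of \emph{votes} $v_t(c)$ for $c\in\Sigma$ is the number of occurrences
of $P_tc$ in $x[:t]$, and $v_t=\sum_cv_t(c)$. A predictor \emph{implements LZP} if
it always guesses a symbol with the most votes. It is \emph{majority-respecting}
if it guesses $c$ whenever $v_t(c)>v_t/2$. The first property implies the second.
\end{definition}

Let $c=x[t]$. An occurrence of $P_tc$ starts to the left of the phrase $P_t$
exactly when it lies within $x[:t]$. Therefore
\begin{equation}
\label{eq:phrase}
P_{t+1}=P_tc\ \text{ if } v_t(c)>0,\qquad P_{t+1}=c\ \text{ (a new phrase) otherwise.}
\end{equation}

\begin{theorem}[Mistake bound]
\label{thm:mistakes}
A majority-respecting predictor errs in at most $z(\log_2n+1)$ rounds.
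\end{theorem}

\subsection{The Burrows-Wheeler Transform}

Write $U\prec V$ if $U$ is lexicographically smaller than $V$ when both are read
from right to left. Thus $\varepsilon$ is the least string, and $Ud\prec Vc$ if and
only if $d<c$, or $d=c$ and $U\prec V$. Let $\infty$ be an extra symbol above all
of $\Sigma$, used only in the analysis. Then $U\in\Sigma^*$ ends with $P$ if and
only if $P\preceq U\prec\infty P$.

Sort the positions $j<t$ by the order $\prec$ of their prefixes $x[:j]$, and let
$L_t$ list the symbols $x[j]$ in that order. This is the Burrows-Wheeler transform
of the reversal of $x[:t]$, with the sentinel omitted. For a string $W$, put
\[
N_t(W)=\bigl|\{j<t : x[:j]\prec W\}\bigr|.
\]
For a string $L$, a symbol $c$ and $0\le i\le|L|$, let $\rank_c(i)$ count the copies
of $c$ in $L[:i]$, and put
\[
\varphi_c(i)=1+\bigl|\{q : L[q]<c\}\bigr|+\rank_c(i).
\]

\begin{lemma}[One step]
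\label{lem:step}
For $L=L_t$, every string $W$ over $\Sigma\cup\{\infty\}$ and every $c\in\Sigma$,
\[
N_{t+1}(Wc)=\varphi_c(N_t(W)).
\]
\end{lemma}

\section{Dynamic Run-Length Encoded Strings}
\label{sec:rle}

We need to store an initially empty string $L$, evaluate $\varphi_c(i)$ for any
$c\in\Sigma$, and perform $\ins(i,c)$, which places $c$ after the first $i$ symbols.
Below, $r$ is the current number of runs of $L$. The remaining proofs for this
section are in Appendix~\ref{app:rle}.

\subsection{Two-Tree Implementation}

If the runs are sorted by symbol and then by position, $\varphi_c(i)-1$ is a prefix
sum of their lengths plus a part of one run. To find where this sum ends, we
compare $O(\log r)$ runs with the run at position $i$. The next lemma makes these
comparisons cheap.

\begin{lemma}[Comparisons with a fixed item]
\label{lem:list}
A list that starts with one item and currently has $m$ items can be kept, in $O(m)$
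words, at the leaves of an ordered tree of bounded degree and height $O(\log m)$,
such that:
\begin{enumerate}
\item inserting an item after a given one takes $O(\log m)$ time, and changes the
tree only by attaching a leaf and splitting some of its ancestors, with a new root
added if the root splits;
\item given an item $u$, after $O(\log m)$ time of preparation and until the next
insertion, we can decide in $O(1)$ time whether any given item precedes $u$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Two trees]
\label{lem:trees}
Over a dynamic alphabet, $L$ can be stored in $O(r)$ words so that $\varphi_c(i)$ and
$\ins(i,c)$ take $O(\log r)$ time, and the distinct symbols of $L$ can be listed in
$O(\log r)$ time each.
\end{lemma}

\subsection{Bit-String Implementation}

For a fixed alphabet we rely on the following published result. It is the case
$\delta=1$ of the cited theorem, whose bounds are worst-case by Section~3.2 of that
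paper.

\begin{theorem}[{\citealp[Theorem~2]{bille}}]
\label{thm:bille}
A sequence $Z_1,\dots,Z_s$ of nonnegative $w$-bit integers can be stored in linear
space with the following operations, each in $O(1+\log s/\log w)$ time: return
$\sumop(k)=Z_1+\dots+Z_k$; return $\search(y)=\min\{k:\sumop(k)\ge y\}$; increment an
entry; divide an entry $Z_k$ into consecutive entries $y$ and $Z_k-y$, for
$0\le y\le Z_k$.
\end{theorem}

We apply it separately to the indicator string of each symbol.

\begin{lemma}[Bit strings]
\label{lem:bits}
Over a fixed alphabet, $L$ can be stored in $O(\sigma+r)$ words so that $\ins(i,c)$
takes $O(\sigma(1+\log r/\log w))$ time, and the same time suffices to compute
$\varphi_c(i)$ for a given $i$ and all $c\in\Sigma$.
\end{lemma}

\subsection{Range Majority}

A query $\cand(a,b)$ must return the symbol that fills more than half of $L[a:b]$ if
there is one, and may return any symbol if there is none.

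\begin{lemma}[Candidates]
\label{lem:majority}
The structure of Lemma~\ref{lem:trees} can also answer $\cand(a,b)$ in $O(\log r)$
time, with its other bounds unchanged.
\end{lemma}

\section{Prediction with a Dynamic RLBWT}
\label{sec:predictors}

We now assemble the predictors. Appendix~\ref{app:predictors} proves
Theorem~\ref{thm:invariant} and Lemma~\ref{lem:runs}.

\subsection{LZP and LZM}

Both predictors store a string $L$, initially empty, and three counters $a,b,p$,
initially zero. On receiving a symbol $c$, they do the following.
\begin{enumerate}
\item If $\varphi_c(a)=\varphi_c(b)$, set $(a,b)\gets(0,|L|)$.
\item Set $(a,b,p')\gets(\varphi_c(a),\varphi_c(b),\varphi_c(p))$.
\item Perform $\ins(p,c)$ and set $p\gets p'$.
\end{enumerate}
RLBWT-LZP guesses a symbol $c$ that maximizes $\varphi_c(b)-\varphi_c(a)$. It is
enough to try the symbols occurring in $L$, and to guess $0$ when $L$ is empty.
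RLBWT-LZM guesses $\cand(a,b)$.

\begin{theorem}[Correctness]
\label{thm:invariant}
At the start of round $t$,
\[
L=L_t,\qquad a=N_t(P_t),\qquad b=N_t(\infty P_t),\qquad p=N_t(x[:t]),
\]
and each symbol $c$ occurs exactly $v_t(c)=\varphi_c(b)-\varphi_c(a)$ times in
$L[a:b]$. Hence RLBWT-LZP implements LZP, and RLBWT-LZM is majority-respecting.
\end{theorem}

\subsection{Main Results}

What remains is to express the number of runs in terms of $z$.

\begin{lemma}[Runs; after \citealp{kk}]
\label{lem:runs}
Every $L_t$ has at most $1+z+10z\log_2(20z)\log_2n$ runs.
\end{lemma}

\begin{corollary}[Main results]
\label{cor:main}
On every input of length $n\ge2$ with $z$ phrases, each predictor below makes at
most $z(\log_2n+1)$ mistakes.
\begin{enumerate}
\item Over a dynamic alphabet, RLBWT-LZP implements LZP with update time
$O(\log z+\log\log n)$ and prediction time $O(\sigma(\log z+\log\log n))$, in
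$O(z\log z\log n)$ words, that is, $O(z\log z\log^2n)$ bits.
\item Over a dynamic alphabet, RLBWT-LZM has the same update time and space, and
prediction time $O(1)$.
\item Over a fixed alphabet, RLBWT-LZP implements LZP with update time
$O(\sigma(1+\log z/\log\log n))$ and prediction time $O(1)$, in
$O(\sigma+z\log z\log n)$ words.
\end{enumerate}
For $z=\polylog(n)$, a round thus costs $O(\log\log n)$ time in (2), and $O(1)$ time
in (3) when $\sigma=O(1)$, with $\polylog(n)$ space in both cases.
\end{corollary}

\begin{proof}
The mistake bound follows from Theorems~\ref{thm:mistakes} and~\ref{thm:invariant}.
Lemma~\ref{lem:runs} gives $r=O(z\log z\log n)$, whence
$\log r=O(\log z+\log\log n)$ and $\log r/\log w=O(1+\log z/\log\log n)$. An update
consists of five evaluations of $\varphi$ and one insertion. So
Lemma~\ref{lem:trees} yields (1). Lemmas~\ref{lem:majority} and~\ref{lem:bits} yield
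(2) and (3), respectively, once we let each update compute and store the next guess.
\end{proof}

\section{Discussion and Future Work}

Parts (1) and (2) now rest only on balanced search trees and on finding the highest
set bit of a word. Part (3) still depends on Theorem~\ref{thm:bille}, and hence on
fusion-tree techniques. \citet{avnery} asks whether all the operations of
Section~\ref{sec:rle} can take $O(1+\log r/\log w)$ time in $O(r)$ words over a
dynamic alphabet. Our trees have bounded degree, and we do not settle that question.

\section*{AI Methodology}
This paper was written by an AI system. Its proofs have not been machine-checked.

\appendix

\section{Proofs for Section~\ref{sec:setting}}
\label{app:setting}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
The total $v_{t+1}$ is the number of occurrences of $P_{t+1}$ in $x[:t]$. So if
$x[t]$ does not start a phrase, \eqref{eq:phrase} gives
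$1\le v_{t+1}=v_t(x[t])\le v_t\le n$, and a mistake in round $t$ implies
$v_{t+1}\le v_t/2$. A phrase therefore causes at most $\log_2n$ mistakes after its
first symbol.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The prefixes considered by $N_{t+1}$ are $\varepsilon$ and the strings $x[:j]\,x[j]$
with $j<t$. Those below $Wc$ are $\varepsilon$, those with $x[j]<c$, and those with
$x[j]=c$ and $x[:j]\prec W$. The positions with $x[:j]\prec W$ supply the first
$N_t(W)$ symbols of $L_t$, so these three groups are counted by the three terms of
$\varphi_c(N_t(W))$.
\end{proof}

\section{Proofs for Section~\ref{sec:rle}}
\label{app:rle}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
The leaves form level $0$ and are linked in order. A node stores its parent, its
children, its first leaf and its \emph{size}, the number of leaves below it. It also
holds a \emph{name} in $\{0,\dots,63\}$, and a second name while it is splitting.
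Siblings never share a name. Each leaf has a \emph{label} in base $64$, whose digit
$h$ is a name held by its ancestor on level $h$; digits above the root are $0$. We
start with a root on level $1$ and one leaf, both named $0$.

\textbf{Insertions.} A new leaf takes the parent and the label of its predecessor,
except that it gets a name unused among its siblings as digit $0$. We then visit its
ancestors from the bottom up. When a node on level $h\ge1$ reaches size $K=8^h$, it
starts splitting. It picks a second name, unused by itself and its siblings, and
marks the first leaf after the boundary between its children that halves its leaves
most evenly. On each later insertion below the node, a cursor moving right from its
first leaf writes the second name into digit $h$ of four more leaves, stopping when
it arrives at the mark. The node then splits in front of the mark, and the left part
takes the second name. If it was the root, we add a new root named $0$.

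Since a new leaf copies its predecessor and nodes never merge, the leaves with the
second name are always those before the cursor, and the mark stays at a boundary
between children. So the conditions on names and labels are preserved.

\textbf{Sizes.} We show by induction on $h$ that nodes on level $h$ have size at most
$5K/4$ and, apart from the root, at least $3K/8$. This is clear for $h=0$. For
$h\ge1$, children have size at most $K/4$, so both sides of a new mark have between
$3K/8$ and $5K/8$ leaves. An insertion adds at most one leaf to be renamed and renames
four, so the split is over within $K/4$ insertions below the node. Until then its size
is at most $5K/4$. Each part is born with size at most $7K/8<K$, and a new root with
size at most $5K/4<8K$, so every node is born below its threshold. This proves the
claim.

The tree thus has height $O(\log m)$, $O(m)$ nodes, and degree at most
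$(5K/4)/(3K/64)<27$. The children of a node hold at most $52$ names, so an unused name
always exists. A label occupies $O(1)$ words, and an insertion does $O(1)$ work per
level.

\textbf{Comparisons.} To prepare, write the ancestors of $u$ in an array. Siblings
share no name, so, by descent from the root, two leaves whose labels agree in all
digits from $h$ upward have the same ancestor on level $h$. Given $v\ne u$, the labels
therefore differ, and the highest set bit of their exclusive or gives the highest
digit $h$ in which they do. Let $y$ be the ancestor of $u$ on level $h$. The ancestor
of $v$ on that level is $y$ or a sibling of $y$, and digit $h$ of $v$ tells us which.
If it is a sibling, the order of the siblings gives the answer. If it is $y$, then $y$
is splitting, and the leaf with its second name comes first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
Let $A$ be the tree of Lemma~\ref{lem:list} on the list of runs, headed by a dummy of
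length $0$ with no symbol. Let $B$ be an AVL tree on the runs, ordered by the key
(symbol, place in the list). A run stores its symbol, its length and pointers to its
two nodes. Every node of either tree stores the total length of the runs in its
subtree. This takes $O(r)$ words. After preparing $A$ for a leaf $R$, we can search $B$
for any key $(c,R)$ in $O(\log r)$ time.

\textbf{Queries.} Given $i$, descend in $A$ to the first leaf $R$ at which the
cumulative length is at least $i$, and let $o$ be the number of symbols of $R$ within
$L[:i]$. A search in $B$ yields the total length of the runs with key less than
$(c,R)$. Adding $1$, and also $o$ if $R$ is a run of $c$, gives $\varphi_c(i)$. To list
the symbols, search $B$ repeatedly for the next larger symbol.

\textbf{Insertions.} Find $R$ and $o$ as above. If $R$ is a run of $c$, lengthen it. If
$o=|R|$ and the next run is a run of $c$, lengthen that one. Otherwise, shorten $R$ to
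length $o$, and add after it a run of $c$ of length one, followed by the rest of $R$ if
that is nonempty. A new run is inserted first into $A$ and then, by a search, into $B$.
Old runs keep their relative order, so $B$ stays sorted. Totals change only at
ancestors of these $O(1)$ runs and at split or rotated nodes, and we recompute them
from the children in $O(\log r)$ time overall.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Fix a symbol $c$. Replace $c$ by $1$ and all other symbols by $0$ in $L$, and add a $0$
at both ends. Numbering the runs of this bit string from $1$, the runs of ones are the
even ones. Use Theorem~\ref{thm:bille} to store the sequence $U$ of run lengths, and
the sequence $V$ obtained from $U$ by setting the odd-numbered entries to $0$.
Initially $U=(2)$ and $V=(0)$. Over all $c$, the sequences $U$ have $2r+\sigma$
entries, which gives the space bound.

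Given $i$, let $k=U.\search(i+1)$ and $o=i+1-U.\sumop(k-1)$. Then $\rank_c(i)$ equals
$V.\sumop(k-1)$, plus $o$ if $k$ is even. The ranks of all symbols at $i$ and at $|L|$
give all the values $\varphi_c(i)$ in $O(\sigma)$ further time.

An insertion into $L$ at $i$ adds one bit to each bit string, after its first $i+1$
bits. The bit joins run $k$ if it equals the bits of that run, and run $k+1$
otherwise. In the latter case, if $o<U_k$, we first create an empty run $k+1$ by
dividing $U_k$ into $o,0,U_k-o$, and dividing $V_k$ likewise (into three zeros if $k$
is odd). We then increment the entry of the receiving run in $U$, and in $V$ if the bit
is $1$. Queries and insertions thus use $O(1)$ operations of Theorem~\ref{thm:bille}
per symbol.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:majority}]
A \emph{residue} of a multiset is what remains after deleting pairs of unequal
symbols, in any order, for as long as possible. It is empty or consists of copies of
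one symbol, so two words describe it. Such a deletion preserves a strict majority, so
a majority symbol survives in every residue. From residues of two multisets we get a
residue of their union in $O(1)$ time, by continuing to delete. Let each node of $A$
store a residue of the symbols below it, recomputed from its children along with its
total length. The range $L[a:b]$ consists of at most two partial runs and $O(\log r)$
subtrees of $A$. We combine their residues and return the surviving symbol, or $0$ if
none survives.
\end{proof}

\section{Proofs for Section~\ref{sec:predictors}}
\label{app:predictors}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
The four equalities hold for $t=0$; assume them for $t$. Then $L[a:b]$ lists $x[j]$ for
exactly those $j<t$ for which $x[:j]$ ends with $P_t$, which is the claim about votes.
Let $c=x[t]$. Step~1 resets the counters exactly when $v_t(c)=0$. Since
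$N_t(\varepsilon)=0$ and $N_t(\infty)=t$, by \eqref{eq:phrase} it leaves $a=N_t(Q)$ and
$b=N_t(\infty Q)$, where $P_{t+1}=Qc$. Lemma~\ref{lem:step}, with $W=Q$, $\infty Q$ and
$x[:t]$, shows that step~2 computes the three counters for round $t+1$. Step~3 inserts
$x[t]$ at the sorted place of $x[:t]$, which turns $L_t$ into $L_{t+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
As $L_t$ is a subsequence of $L_n$, it suffices to treat $L_n$. A \emph{break} is a pair
of positions $i,j$ that are adjacent in the sorted order and have $x[i]\ne x[j]$; there
is one more run than there are breaks. Its \emph{depth} is the length of the longest
common suffix of $x[:i]$ and $x[:j]$, which is at most $n-2$. The prefixes are sorted
first by their last symbol, so there is at most one break of depth $0$ per distinct
symbol of $x$. This makes at most $z$, since the first occurrence of a symbol is a
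phrase. Every other depth lies in $[2\ell-1,4\ell-1)$ for one of the at most $\log_2n$
values $\ell=1,2,4,\dots\le n/2$. Fix $\ell$. We show that at most $10z\log_2(20z)$
breaks have their depth in this range.

\textbf{Weights.} Let $S$ be the set of positions of $x$ that lie in
$(f-2\ell,f+3\ell]$ for some phrase start $f$, so that $|S|\le5\ell z$. Let $\mu(W)$
count the occurrences of $W$ in $x$ that start in $S$. If $|W|=k\ge\ell$ and $c\ne d$,
then
\begin{equation}
\label{eq:light}
\min\{\mu(Wc),\mu(Wd)\}\le\min\{\mu(W)/2,\;10z\}.
\end{equation}
The first bound holds because $\mu(Wc)+\mu(Wd)\le\mu(W)$. If the second failed, each of
$Wc$ and $Wd$ would start at least $11$ times within one of the $z$ intervals, and
hence at two positions at most $\ell/2$ apart. So $Wc$ would have a period $g\le k/2$ and
$Wd$ a period $h\le k/2$, giving $c=W[k-g]=W[k-g-h]=W[k-h]=d$, a contradiction.

Call a pair $(s,k)$ with $s\in S$ and $1\le k<n-s$ \emph{light} if
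\[
\mu(x[s:s+k+1])\le\min\{\mu(x[s:s+k])/2,\;10z\}.
\]
For fixed $s\in S$, the value $\mu(x[s:s+k])$ is at least $1$ and does not increase with
$k$. The first light $k$ brings it to at most $10z$, and each later one at least halves
it. Hence there are at most $5\ell z\log_2(20z)$ light pairs.

\textbf{Charging.} The \emph{context} of a position $i$ is $x[\max\{0,i-4\ell\}:i]$.
Positions with the same context form an interval of the sorted order (a single position
if $i<4\ell$). Let $i^*$ be the least position with the same context and the same symbol
as $i$. Some phrase starts in $[i^*-4\ell,i^*]$. Otherwise $i^*>4\ell$, and
$x[i^*-4\ell:i^*+1]$ would lie inside a copied phrase and so occur earlier, contrary to
the choice of $i^*$.

Take a break $\{i,j\}$ with depth in $[2\ell-1,4\ell-1)$. For each $k\in[\ell,2\ell)$, the
prefixes $x[:i]$ and $x[:j]$ end with the same string $W$ of length $k$. Name the two
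positions so that $\mu(Wx[i])\le\mu(Wx[j])$. The string $Wx[i]$ occurs at $s=i^*-k$, and
$s\in S$ by the previous paragraph. By \eqref{eq:light} the pair $(s,k)$ is light, and we
let the break charge it.

Each break charges $\ell$ different pairs. A break that charges $(s,k)$ has one position
with the context of $s+k$, and its other position has a different context, as the depth is
less than $4\ell$. It therefore crosses one of the two ends of the interval of that
context. So each light pair is charged at most twice, and the number of breaks is at most
$2\cdot5\ell z\log_2(20z)/\ell=10z\log_2(20z)$.
\end{proof}

\citet{avnery} remarks that his time and space bounds also hold with $z$ replaced by
$\delta=\max_kd_k/k$, where $d_k$ counts the distinct substrings of $x$ of length $k$. So
do ours. There are at most $\delta$ distinct symbols, and for each $\ell$ we used the phrase
starts only as a set $F$ such that every $i^*$ lies in $[f,f+4\ell]$ for some $f\in F$.
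Choose $F$ greedily from left to right among the positions $i^*$, with gaps greater than
$4\ell$. For all but three $f\in F$, the $\ell$ substrings of length $5\ell$ ending at
$f,\dots,f+\ell-1$ fit in $x$. They contain the leftmost occurrence $x[f-4\ell:f+1]$, so they
are leftmost occurrences themselves, and are distinct over all $f$. Hence
$|F|\le3+d_{5\ell}/\ell\le3+5\delta$.

\end{document}
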